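# Limit Distribution and Likelihood Ratio Inference for the NPMLE with "Mixed Case" Panel Count Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** A counting process is seen at a random number of visits, and its mean function is estimated by maximizing a Poisson likelihood. The pointwise limit law of this nonparametric maximum likelihood estimator (NPMLE) has been available only for a one-step "toy" version. We derive it for the NPMLE itself, without assuming that the process is Poisson. We assume visits independent of the process on a bounded interval, moment bounds, and Hölder continuity and positivity conditions. If consecutive visits are separated, there is a Chernoff limit at rate $n^{1/3}$. If their joint density is positive on the diagonal, the rate is $(n\log n)^{1/3}$, and a process with unit jumps has the same limit as the Poisson process with the same mean. The likelihood ratio statistic converges to a multiple of the Banerjee–Wellner law. In the second case, with unit jumps, the multiple is one, so confidence intervals need neither smoothing nor a correction for overdispersion. We also find the efficiency of the estimator relative to the interval censoring NPMLE.

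**Key words and phrases:** Asymptotic distribution, Chernoff's distribution, interval censored data, likelihood ratio, panel count data, relative efficiency.

## 1. Introduction and Formulation of the Problem

Panel count data occur when the events of a subject, such as tumors or infections, are counted at follow-up visits but their times are not recorded. If a subject can have only one event, they reduce to the "mixed case" interval censored data of Schick and Yu (2000).

Let $N$ be a counting process on $[0,\tau]$, $\tau<\infty$, with $N(0)=0$ and mean function $\Lambda_0$. Independently of $N$, a subject makes a random number $K\ge1$ of visits, at times $T_1<\dots<T_K$ in $\mathcal I=(\tau_0,\tau_1)\subset(0,\tau)$. Put $T_0=0$. We call the intervals $(T_{j-1},T_j]$ *cells*, and write $\Delta w=w(R)-w(L)$ for the increment of a function over a cell $(L,R]$. For $n$ independent subjects we observe the cells and the counts $\Delta N$. We also allow a design in which everyone has an extra *closing visit* at $\tau$, which adds the cell $(T_K,\tau]$.

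The NPMLE $\hat\Lambda_n$ of Wellner and Zhang (2000) maximizes

$$\mathcal L_n(\Lambda)=\mathbb P_n\sum_{\text{cells}}\{\Delta N\log\Delta\Lambda-\Delta\Lambda\}\tag{1.1}$$

over nondecreasing $\Lambda$ with $\Lambda(0)=0$, where $\mathbb P_n$ averages over subjects. They proved consistency without a Poisson assumption. They also found the limit law of the pseudo-likelihood estimator $\hat\Lambda_n^{ps}$, which is the isotonic estimator of Sun and Kalbfleisch (1995). For $\hat\Lambda_n$ they treated a toy estimator, obtained by one step of the iterative convex minorant algorithm from the true $\Lambda_0$, and left the limit of the NPMLE as a conjecture. Later work gave global rates (Wellner and Zhang (2007)), normal limits for certain integrals (Balakrishnan and Zhao (2009)), and pointwise inference by pseudo-likelihood (Sen and Banerjee (2007)).

For the interval censoring NPMLE $\hat F_n$, Groeneboom (1996) proved the limit law with two separated visits. Groeneboom and Wellner (1992) conjectured the rate $(n\log n)^{1/3}$ without separation; see Groeneboom (2025) for a recent account. Banerjee and Wellner (2001) found the likelihood ratio limit for a single visit. Song (2004) obtained Hellinger rates and a local minimax bound in the mixed case. That paper also compared $\hat F_n$ and $\hat\Lambda_n$ by simulation, on the supposition that their limit laws exist and differ only in scale.

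The main obstacle is that the likelihood equations at one point involve the estimator at all other points. Groeneboom (1996) controlled these "off-diagonal" terms through integral equations for smooth functionals; see also Geskus and Groeneboom (1999). We instead test the likelihood equations against a Cauchy kernel composed with the estimator, and apply a maximum principle to the resulting local averages of the error. The Cauchy kernel is borrowed from the loop equations of random matrix theory (Johansson (1998)).

Section 2 characterizes the estimator. Section 3 states the limit theorems, Section 4 treats relative efficiency, and Section 5 contains the proofs.

## 2. Characterization of the NPMLE

Fix $t_0\in\mathcal I$. We maximize over right-continuous step functions that jump only at observed visit times or at $t_0$. All results hold for any choice of maximizer. Define

$$\mathbb Q_n=\mathbb P_n\sum_{\text{cells}}\delta_{(L,R)},\qquad \mathbb W_n=\mathbb P_n\sum_{\text{cells}}\Delta N\,\delta_{(L,R)},\qquad Y_n(y)=\mathbb Q_n(L<y\le R).$$

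Thus $Y_n(y)$ is the fraction of subjects still under observation at $y$. To handle likelihood ratios we include a Lagrange multiplier $\beta$, as Groeneboom and Jongbloed (2015) did for current status data.

**Theorem 2.1.** *If $|\beta|<Y_n(t_0)$, then $\mathcal L_n(\Lambda)+\beta\Lambda(t_0)$ has a maximizer $\hat\Lambda$. For $0<y\le\tau$,*

$$D(y):=\int1_{[L<y\le R]}\Big(\frac{d\mathbb W_n}{\Delta\hat\Lambda}-d\mathbb Q_n\Big)+\beta1_{[y\le t_0]}\le0,\tag{2.1}$$

*with equality at the jumps of $\hat\Lambda$. For every real or complex function $G$,*

$$\int\Delta(G\circ\hat\Lambda)\Big(\frac{d\mathbb W_n}{\Delta\hat\Lambda}-d\mathbb Q_n\Big)+\beta\{G(\hat\Lambda(t_0))-G(0)\}=0.\tag{2.2}$$

**Proof.** The criterion is concave and upper semicontinuous in the jump sizes, and it tends to $-\infty$ as they grow. Its derivative in the jump at $y$ is $D(y)$. The function $D$ is left-continuous, constant between admissible jump points, and zero after the last one. This gives (2.1). Equation (2.2) says that $\int D\,d(G\circ\hat\Lambda)=0$. ∎

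For $\beta=0$ this is essentially the characterization of Wellner and Zhang (2000). Equations like (2.2) were used by Balakrishnan and Zhao (2009). With a closing visit, the choice $G(x)=x$ gives

$$\hat\Lambda(\tau)=\mathbb P_nN(\tau)+\beta\hat\Lambda(t_0).\tag{2.3}$$

If $N$ has exactly one unit jump and $\beta=0$, then $\hat\Lambda(\tau)=1$. Hence $\hat F_n$ is the maximizer of (1.1) after a closing visit has been added.

## 3. Asymptotic Properties of the NPMLE: Results

Let $q_0$ and $q_1$ be the densities of $T_1$ and $T_K$. Let $q(s,t)$, $s<t$, be the density of $E\sum_{j=2}^K\delta_{(T_{j-1},T_j)}$, extended symmetrically. The visit intensity is

$$g(t)=q_0(t)+\int_{s<t}q(s,t)\,ds=q_1(t)+\int_{s>t}q(s,t)\,ds.$$

We use the following conditions, in which $I$ and $I'$ range over intervals.

**A.** $Ee^{c(K+N(\tau))}<\infty$ for some $c>0$. For some integer $k_0$, the probability of more than $k_0$ visits in $I$ is at most $C|I|^4$.

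**B.** $\Lambda_0$ has a positive, Hölder continuous derivative $\lambda_0$ on $[0,\tau]$. Also $EN(I)^p\le C_p|I|$ for every $p\ge1$, and $EN(I)N(I')\le C|I||I'|$ for disjoint $I,I'$.

**C.** $\inf_{\mathcal I}g>0$, and $q(s,t)=\tilde q(s,t)1_{[|t-s|\ge\delta]}$ for some $\delta\ge0$. The functions $q_0$ and $\tilde q$ are Hölder continuous on $\mathcal I$ and $\mathcal I^2$.

Condition B allows Poisson, gamma-mixed Poisson and one-jump processes, as well as events in batches. The conditions on the visits hold, for example, if $K$ has an exponential tail and the visits are $K$ independent draws from a Hölder density bounded away from zero.

Define

$$b(t)=\frac{q_0(t)}{\Lambda_0(t)}+\int_{\mathcal I}\frac{q(s,t)}{|\Lambda_0(t)-\Lambda_0(s)|}\,ds,\tag{3.1}$$

and add $q_1(t)/\{\Lambda_0(\tau)-\Lambda_0(t)\}$ if there is a closing visit. Let $e_j=\Delta N/\Delta\Lambda_0-1$ for the $j$th cell, with $e_{K+1}=0$ if there is no closing visit. Define $\sigma^2$ by

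$$\int_I\sigma^2(t)\,dt=E\sum_{j=1}^K1_{[T_j\in I]}(e_j-e_{j+1})^2.$$

**D.** One of the following holds.

*Case I.* $q(t,t)=0$ near $t_0$, and $\sigma^2$ is continuous and positive at $t_0$. Put $\kappa=\sigma^2(t_0)/b(t_0)$. Separated designs, those with $\delta>0$, satisfy the first requirement.

*Case II.* $q(t_0,t_0)>0$, and $\operatorname{Var}\{N(t)-N(s)\}/\{\Lambda_0(t)-\Lambda_0(s)\}$ has a limit $\kappa$ as $s<t$ tend to $t_0$. Necessarily $\kappa\ge1$.

### 3.1. The limit distribution

Let $\mathbb B$ be two-sided standard Brownian motion, and let $\mathbb Z=\operatorname{argmin}_z\{\mathbb B(z)+z^2\}$.

**Theorem 3.1.** *Assume A–D. In Case I,*

$$n^{1/3}\{\hat\Lambda_n(t_0)-\Lambda_0(t_0)\}\to_d\Big\{\frac{4\lambda_0(t_0)\sigma^2(t_0)}{b(t_0)^2}\Big\}^{1/3}\mathbb Z .$$

*In Case II,*

$$(n\log n)^{1/3}\{\hat\Lambda_n(t_0)-\Lambda_0(t_0)\}\to_d\Big\{\frac{6\kappa\lambda_0(t_0)^2}{q(t_0,t_0)}\Big\}^{1/3}\mathbb Z .$$

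The first limit is the one predicted by the toy estimator. Thus the conjecture of Wellner and Zhang holds under these conditions.

### 3.2. The likelihood ratio

Put

$$\mathrm{LR}_n(\theta)=2n\Big\{\sup_\Lambda\mathcal L_n(\Lambda)-\sup_{\Lambda(t_0)=\theta}\mathcal L_n(\Lambda)\Big\}.$$

Let $\mathbb G$ be the slope of the greatest convex minorant of $\mathbb B(z)+z^2$. To define $\mathbb G^0$, form the minorants on the two half-lines separately. Truncate the left slope from above at $0$ and the right slope from below at $0$. The Banerjee–Wellner variable is $\mathbb D=\int\{\mathbb G^2-(\mathbb G^0)^2\}\,dz$.

**Theorem 3.2.** *Under A–D, $\mathrm{LR}_n(\Lambda_0(t_0))\to_d\kappa\,\mathbb D$.*

**Corollary 3.3.** *Assume A–C and $q(t_0,t_0)>0$, and suppose that all jumps of $N$ have size one. Then Case II holds with $\kappa=1$. For each continuity point $x$ of the law of $\mathbb D$, the interval $\{\theta:\mathrm{LR}_n(\theta)\le x\}$ covers $\Lambda_0(t_0)$ with probability tending to $P(\mathbb D\le x)$.*

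To see that $\kappa=1$, sum the last bound in B over distinct pieces of finer and finer partitions of $I$. This gives $EN(I)\{N(I)-1\}\le C|I|^2$. In this setting, dependence between the events of a subject has no first-order effect on either the estimator or the test.

## 4. Efficiency of the NPMLE

Let $N(t)=1_{[Y\le t]}$, where $Y$ has distribution function $F_0$ and density $f_0$. Here $\hat\Lambda_n$ and $b$ refer to the design without a closing visit. Put $a=b+q_1/(1-F_0)$, which is the quantity in the lower bound of Song (2004, Theorem 3.1). As in that paper, relative efficiency is the $3/2$ power of the ratio of the variances of the limit laws.

**Theorem 4.1.** *Assume A and C. Let $F_0(\tau)=1$, and let $f_0$ be positive and Hölder continuous on $[0,\tau]$.*

(i) *If $q(t,t)=0$ near $t_0$, then $n^{1/3}\{\hat F_n(t_0)-F_0(t_0)\}\to_d\{4f_0(t_0)/a(t_0)\}^{1/3}\mathbb Z$. With $F=F_0(t_0)$ and $w=q_1(t_0)/b(t_0)\in[0,F]$, the efficiency of $\hat\Lambda_n(t_0)$ relative to $\hat F_n(t_0)$ is*

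$$\Big\{1+\frac{w(F-w)}{1-F}\Big\}^{-1}\ \ge\ \frac{4(1-F)}{(2-F)^2}.\tag{4.1}$$

*It is less than one whenever $q_1(t_0)>0$ and $\int q(s,t_0)\,ds>0$.*

(ii) *If $q(t_0,t_0)>0$, then $(n\log n)^{1/3}\{\hat\Lambda_n(t_0)-\hat F_n(t_0)\}\to_p0$.*

(iii) *In both cases, the interval censoring likelihood ratio statistic for $F(t_0)=F_0(t_0)$ converges in distribution to $\mathbb D$.*

Song (2004) reports that the toy calculations give efficiency one, although the simulations there favor $\hat F_n$. Theorem 4.1 shows that the value one is correct in Case II and generally incorrect in Case I. At the median the efficiency is at least $8/9$. The simulated design in that paper has unbounded support and is not covered by our conditions.

For $K=2$, part (ii) also gives $\hat F_n$ the limit conjectured by Groeneboom and Wellner (1992), under conditions stronger than theirs.

The pseudo-likelihood estimator has rate $n^{1/3}$ and limit $\{4\lambda_0(t_0)\operatorname{Var}N(t_0)/g(t_0)\}^{1/3}\mathbb Z$, under the conditions of Wellner and Zhang (2000, Theorem 4.3). Its efficiency relative to $\hat\Lambda_n$ is then zero in Case II.

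## 5. Asymptotic Properties of the NPMLE: Proofs

### 5.1. Preliminaries

Changing time by $\Lambda_0$ does not affect $\hat\Lambda_n(t_0)$ or $\mathrm{LR}_n$. It divides $b$ and $\sigma^2$ by $\lambda_0$, and $q(t,t)$ by $\lambda_0^2$. We may therefore assume $\Lambda_0(t)=t$. The densities remain Hölder continuous, with an exponent that we take to be $\gamma\le1/12$. The only exception is a jump of $q$, when $\delta>0$, along two Lipschitz curves away from the diagonal. Densities are zero outside $\mathcal I$.

Write $\ell=\log n$, $\eta=n^{-1/3}$ and $\Delta_0=R-L$. Put $Q=E\mathbb Q_n$ and $W=E\mathbb W_n=\Delta_0Q$. The *anchors* are the point $0$ and, with a closing visit, the point $\tau$.

Throughout, $\hat\Lambda$ is a maximizer from Theorem 2.1 with $|\beta|\le\ell\eta^2$, and $u=\hat\Lambda-\Lambda_0$. Norms $\|u\|_p$ are Lebesgue norms on $\mathcal I$. In Lebesgue integrals $u$ is taken to be zero outside $\mathcal I$.

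Two large constants $A_0$ and $A_1$ will be chosen later, in that order. Set $\varepsilon=\ell^{-A_1}$. We write $X\prec X'$ if $|X|\le\ell^CX'$ for large $n$, **with an exponent $C$ that does not depend on $A_0$ or $A_1$**.

Fix a compact interval $J_*\subset\mathcal I$ with $t_0$ in its interior. Let $k(y)=q_0(y)/y$, plus $q_1(y)/(\tau-y)$ if there is a closing visit. Put

$$\omega(y,r)=\frac{q(y,r)}{|r-y|}1_{[|r-y|>1/n]},\qquad b_\rho(y)=k(y)+\int_{|r-y|>\rho}\omega(y,r)\,dr .$$

For $y,y'\in J_*$ and $\eta\le\rho\le n^{-1/6}$, condition C gives

$$c\le b_\rho(y)=2q(y,y)\log(1/\rho)+O(1),\qquad b_\rho(y)-b_\rho(y')\prec|y-y'|^\gamma .\tag{5.1}$$

In particular, $q\le Cb_\rho(y)/\ell$ on $[y-2\rho,y+2\rho]^2$.

For an interval $B$, let $\|w\|_B$ be the supremum of $|w|$ on $B$ plus its total variation there. For a signed measure $\nu$, integration by parts gives

$$\Big|\int_{B\times B'}w(L)w'(R)\,d\nu\Big|\le C\|w\|_B\|w'\|_{B'}\sup_{\mathcal R}|\nu(\mathcal R)|,\tag{5.2}$$

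where $w,w'$ are any two functions and $\mathcal R$ ranges over rectangles in $B\times B'$.

We also need a Poincaré inequality. For some $c_1>0$,

$$\|w\|_2^2\le C\Big\{\int q_0w^2+\iint_{r<y-c_1}q(y,r)\{w(y)-w(r)\}^2dr\,dy\Big\}.\tag{5.3}$$

To prove it, choose $c_1$ so that $q_0(y)+\int_{r<y-c_1}q(y,r)\,dr\ge c$ on $\mathcal I$. Then

$$cw(y)^2\le q_0(y)w(y)^2+2\int_{r<y-c_1}q(y,r)\{w(y)-w(r)\}^2dr+C\int_{r\in\mathcal I,\ r<y-c_1}w(r)^2dr .$$

Now integrate successively over consecutive intervals of length $c_1$.

Let $\mathcal H$ consist of the functions $f=1_{\mathcal R}(L,R)1_B(\Delta_0)\Delta_0^{-j}$ with $j\in\{0,1,2,3\}$. Here $\mathcal R$ is a possibly degenerate rectangle, $B$ is an interval, and $\inf B\ge\eta/\ell$ if $j>0$.

**Lemma 5.1.** *Each of the following holds with probability tending to one.*

(a) *All subjects have $K+N(\tau)\le\ell^2$. For all $f\in\mathcal H$, with $\Gamma=\ell^4$,*

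$$|(\mathbb W_n-W)f|\le\Gamma\{(Wf^2/n)^{1/2}+\|f\|_\infty/n\},\tag{5.4}$$

*and the same holds with $\mathbb Q_n,Q$ in place of $\mathbb W_n,W$.*

(b) *For any fixed $A>0$, (5.4) holds with $\Gamma=\ell^{1/20}$ for all $f\in\mathcal H$ supported in $[t_0-\eta\ell^A,t_0+\eta\ell^A]^2$.*

**Proof.** Shrink $B$ to the lengths that occur in $\mathcal R$. Round all endpoints inwards and outwards to a grid, treating anchors separately. Use mesh $n^{-2}$ in (a) and $\eta\ell^{-2A-2}$ in (b). The two resulting functions enclose $f$ and are at most $2\|f\|_\infty$. They differ on a set of $W$-measure $O(1/n)$, and in (a) also of $Q$-measure $O(1/n)$. So it suffices to treat the grid functions. Their number is a power of $n$ in (a) and a power of $\ell$ in (b).

For (a), discard subjects with $K+N(\tau)>\ell^2$. By A there are none with probability tending to one, and the means change by at most $\|f\|_\infty/n$. The summand $\sum f\Delta N$ is now bounded by $\ell^2\|f\|_\infty$ and has second moment at most $\ell^2Wf^2$. Apply Bernstein's inequality and a union bound. The argument for $\mathbb Q_n$ is the same.

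For (b), discard instead the subjects with more than $k_0$ visits in the window, with the same consequences. By B, the $p$th moment of the summand is at most $C_pWf^p$. Rosenthal's inequality bounds the $L_p$ norm of the centered average by $C_p$ times the expression in braces in (5.4). Take $p$ large and use Markov's inequality and a union bound. ∎

From now on we work on the event in (a).

### 5.2. A global bound

**Lemma 5.2.** *We have $\hat\Lambda(\tau)\prec1$ and $\|u\|_2\prec\eta$. With a closing visit, $u(\tau)\prec n^{-1/2}$.*

**Proof.** Let $H_i=\{y:2^{-i-1}<Y_n(y)\le2^{-i}\}$. Since $Y_n(t_0)\ge c$, the equation $\int_{H_i}D\,d\hat\Lambda=0$ gives

$$2^{-i-2}\int_{H_i}d\hat\Lambda\le\mathbb W_n(\text{cells meeting }H_i)\le\ell^22^{-i}.$$

Summing over $i\le\log_2n$ proves the first claim. The last claim follows from (2.3).

Monotonicity of $\hat\Lambda$ gives, for $z\ge\eta$,

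$$\|u\|_{\{y\in\mathcal I:\ y\text{ is within }z\text{ of a given anchor}\}}\prec z+z^{-1/2}\|u\|_2.\tag{5.5}$$

Indeed, if $\tau_0=0$ and $z$ is small, then $\hat\Lambda(z)\le2z+z^{-1}\int_z^{2z}|u|$. The anchor $\tau=\tau_1$ is symmetric. In the remaining cases the set is empty or $z\ge c$.

Next use $\int_{(0,\tau]}D\,du\ge0$, which reads

$$\int\Delta u\,(d\mathbb W_n/\Delta\hat\Lambda-d\mathbb Q_n)+\beta u(t_0)\ge0 .$$

Cells with $\Delta_0\le\eta$ contribute at most $\mathbb W_n(\Delta_0\le\eta)+\eta\,\mathbb Q_n(\Delta_0\le\eta)\prec\eta^2$. Let $\mathbb V_n,\mathbb Q_n',Q'$ be the restrictions of $\mathbb W_n/\Delta_0,\mathbb Q_n,Q$ to $\{\Delta_0>\eta\}$. Since $\Delta u/\Delta\hat\Lambda=\Delta u/\Delta_0-(\Delta u)^2/(\Delta_0\Delta\hat\Lambda)$, we obtain

$$\int(\Delta u)^2d\mathbb V_n\prec\Big|\int\Delta u\,d(\mathbb V_n-\mathbb Q_n')\Big|+\eta^2.\tag{5.6}$$

Cut $\mathcal I$ into equal blocks $B$ of length between $\eta/2$ and $\eta$. Let $z_B$ be the larger of $\eta$ and the distance from $B$ to the anchors. Let $\nu$ be $\mathbb V_n-Q'$ or $\mathbb Q_n'-Q'$. By (5.4), $\nu(\mathcal R)\prec\eta^2z_B^{-1/2}$ if one side of $\mathcal R$ lies in $B$.

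The norm $\|u\|_B$ is at most the average of $|u|$ on $B$ plus twice its variation there. Apply Cauchy–Schwarz to the averages, and (5.5) with dyadic $z$ to the variations. This gives

$$\sum_B\eta^2z_B^{-1/2}\|u\|_B\prec\eta\|u\|_2+\eta^2 .$$

By (5.2) and $\|u\|_{[0,\tau]}\prec1$, the same bound holds for $\int\Delta u\,d\nu$ and $\int(\Delta u)^2d\nu$. Terms involving only $u(\tau)$ are $\prec1/n$. Thus (5.6) yields $\int(\Delta u)^2dQ'\prec\eta\|u\|_2+\eta^2$.

The only cells in (5.3) that $Q'$ omits are $(0,r]$ with $r\le\eta$. By (5.5) with $z=\eta^{1/2}$, they contribute $\prec\eta^2+\eta^{1/2}\|u\|_2^2$. Hence $\|u\|_2^2\prec\eta\|u\|_2+\eta^2$. ∎

### 5.3. The off-diagonal terms

For an interval $J\subset J_*$, we say that $\mathrm H(U,J)$ holds if

$$\max(\eta,\|u\|_2)\le U\le n^{-1/5}\quad\text{and}\quad\sup_J|u|\le U .$$

Let $J^-$ be $J$ with length $\ell^{-2}$ removed at each end.

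**Lemma 5.3.** *Assume $\mathrm H(U,J)$ and put $\rho=U/\varepsilon^2$. Uniformly in $y\in J^-$,*

$$\int_{|r-y|>\rho}\omega(y,r)u(r)\,dr\prec\varepsilon^{\gamma/2}U .$$

**Proof.** Put $s=U/\varepsilon$ and $d=\varepsilon^{1/4}$. Let $\phi(x)=s/\{\pi(x^2+s^2)\}$ and $v=\phi*u$. We show that $v$ nearly solves a linear equation, and deduce that $v$ is small.

Let $m^2$ be the Hardy–Littlewood maximal function of $u^2$. Call $y\in\mathcal I$ *good* if $m(y)\le U/d$ and $y$ is at least $d$ from the ends of $\mathcal I$. By the maximal inequality, the other points have measure at most $Cd$. We repeatedly use the bound $\int u^2\varphi(\cdot-y)\le m(y)^2\int\varphi$, valid for symmetric unimodal $\varphi\ge0$.

*Step 1: the equation at a good point.* Fix a good $y$. Put

$$\chi(r)=\frac1{r-y-is},\qquad\hat\chi=\chi\circ\hat\Lambda,\qquad\psi(r)=\frac1{|r-y|+s}.$$

If $r\in\mathcal I$ and $r\ge y+s$, then $\hat\Lambda(r)-y\ge(r-y)/2$. Otherwise $u\le-(r-y)/4$ on the last quarter of $[y,r]$, which would force $m(y)\ge cs$. The symmetric statement holds to the left of $y$. Hence, on $\mathcal I$ and at the anchors,

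$$|\hat\chi|\le C\psi,\qquad|\hat\chi-\chi|\le C|u|\psi^2.\tag{5.7}$$

Take $G=\chi$ in (2.2), and use the identity $\Delta\hat\chi=-\hat\chi(L)\hat\chi(R)\Delta\hat\Lambda$. This gives

$$\int\hat\chi(L)\hat\chi(R)\Delta u\,dQ=\int\hat\chi(L)\hat\chi(R)\,d(\mathbb W_n-W)+\int\Delta\hat\chi\,d(\mathbb Q_n-Q)+O(|\beta|/s).\tag{5.8}$$

Cut $\mathcal I$ at the points $y\pm s_j$, where $s_j=2^js$. On a piece $B_j$ of scale $s_j$, monotonicity gives $\|\hat\chi\|_{B_j}\le C/s_j$. A product of pieces of scales $s_j\le s_{j'}$ has $W$-measure at most $Cs_js_{j'}^2$. Cells with an end in $B_j$ have $Q$-measure at most $Cs_j$. At an anchor, $|\hat\chi|\le C/d$.

Since $nU^3\ge1$, (5.2) and (5.4) show that the right side of (5.8) is

$$\prec d^{-1}(ns)^{-1/2}+\eta^2/s\prec dU .$$

By (5.7), replacing $\hat\chi$ by $\chi$ on the left costs at most

$$Cs^{-1}\int\psi(L)\psi(R)\{u(L)^2+u(R)^2\}\,dQ\prec\frac{m(y)^2+n^{-1}}{sd}\prec dU .$$

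Thus $\int\chi(L)\chi(R)\Delta u\,dQ\prec dU$.

Take $-\pi^{-1}$ times the imaginary part of this integral. We have $\chi(0)=-1/y+O(s/d^2)$, similarly at $\tau$, and $\operatorname{Im}\chi=\pi\phi(\cdot-y)$. So the cells with an anchor contribute $k(y)v(y)$, with error $\prec d^{-2}\{s^\gamma m(y)+n^{-1/2}\}$. Other cells with $\Delta_0\le1/n$ contribute $\prec1/(ns)$. Since $\chi(L)\chi(R)=-\Delta\chi/\Delta_0$, the remaining cells contribute

$$\iint\phi(x)\,\omega(y+x,r+x)\{u(y+x)-u(r+x)\}\,dr\,dx .\tag{5.9}$$

Let $e(x,r)=|\omega(y+x,r+x)-\omega(y,r)|$. Condition C gives $\int e(x,r)\,dr\prec(|x|/d)^\gamma$. Indeed, for $|x|\le d/2$, the jumps of $q$ affect only a set of $r$ of measure $O(|x|)$, at distance at least $cd$ from $y$. For larger $|x|$ the integral is $O(\ell)$. Hence $\iint\phi e\prec(s/d)^\gamma$.

The convolution of $\phi$ with $|x|^{-1}1_{[1/n<|x|\le\tau]}$ is $\prec(|x|+s)^{-1}$. Therefore $\iint\phi e\,\{u(y+x)^2+u(r+x)^2\}\prec m(y)^2$. By Cauchy–Schwarz, we may replace the kernel in (5.9) by $\omega(y,r)$ at a cost $\prec(s/d)^{\gamma/2}m(y)$.

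As $s\le n^{-1/6}$, these last errors are smaller than $dU$ by a power of $n$. We conclude that, at every good $y$,

$$k(y)v(y)+\int\omega(y,r)\{v(y)-v(r)\}\,dr\prec dU .$$

Multiplying by the sign of $v(y)$ and using $k\ge q_0/\tau$ gives

$$\tau^{-1}q_0(y)|v(y)|+\int\omega(y,r)\{|v(y)|-|v(r)|\}\,dr\le\ell^CdU .\tag{5.10}$$

*Step 2: an $L_1$ bound.* At any $y\in\mathcal I$, the left side of (5.10) is at most $C\ell|v(y)|$. Since $\|v\|_2\le U$, the positive part of that left side has integral $\prec d^{1/2}U$ over $\mathcal I$.

Multiply it by $w=\min(|v|,d^{-1/6}U)$ and integrate. By symmetry of $\omega$ and (5.3), the result is at least $c\|w\|_2^2$. Thus $\|w\|_2^2\prec d^{1/3}U^2$, and

$$\|v\|_1\le C\|w\|_2+d^{1/6}\|v\|_2^2/U\prec d^{1/6}U .\tag{5.11}$$

*Step 3: a local uniform bound.* Choose $0\le\vartheta\le1$, supported in $J$, with Lipschitz constant $3\ell^2$. Let it vanish within $\ell^{-2}/3$ of the ends of $J$, and equal one beyond distance $2\ell^{-2}/3$ from them. On its support $m\le C\ell U$, so these points are good when $A_1>4$.

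Let $y$ maximize the continuous function $w_1=\vartheta|v|$. Multiplying (5.10) by $\vartheta(y)$ gives

$$\tau^{-1}q_0(y)w_1(y)+\int\omega(y,r)\{w_1(y)-w_1(r)\}\,dr\le\ell^CdU+C\ell^2\|v\|_1 .$$

The integrand is nonnegative, and $\omega\ge q/\tau$ for $|r-y|>1/n$. So the left side is at least $cw_1(y)-C\|v\|_1$. Hence $v\prec d^{1/6}U$ wherever $\vartheta=1$.

*Step 4: removing the smoothing.* For $y\in J^-$ put $f(r)=\omega(y,r)1_{[|r-y|>\rho]}$. Step 3 and (5.11) give $\int fv\prec d^{1/6}U=\varepsilon^{1/24}U$.

Condition C gives $\int|f(r+x)-f(r)|\,dr\prec(|x|/\rho)^\gamma$, so $\int|f-\phi*f|\prec\varepsilon^\gamma$. Also $f-\phi*f\prec\psi$. By Cauchy–Schwarz,

$$\int f(u-v)=\int(f-\phi*f)u\prec\varepsilon^{\gamma/2}m(y)\prec\varepsilon^{\gamma/2}U .\qquad∎$$

Define the score of the long cells by

$$S_\rho(I)=\int_{\Delta_0>\rho}\Delta1_I\,(d\mathbb W_n/\Delta_0-d\mathbb Q_n).$$

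For intervals $I\subset J_*$, (5.4) gives

$$S_\rho(I)\prec(|I|/n)^{1/2}+1/(n\rho).\tag{5.12}$$

**Lemma 5.4.** *Assume $\mathrm H(U,J)$ and put $\rho=U/\varepsilon^2$. For intervals $I\subset J^-$ with $|I|\le6U$,*

$$\int_{\Delta_0>\rho}\Delta1_I\Big(\frac{d\mathbb W_n}{\Delta\hat\Lambda}-d\mathbb Q_n\Big)-S_\rho(I)+\int_Ib_\rho u\prec\varepsilon^{\gamma/2}U^2 .$$

**Proof.** A contributing cell has one end $y$ in $I$ and the other end $r$ outside it. For such a cell, $\Delta1_I\,\Delta u=u(y)-u(r)$. Also $\Delta\hat\Lambda\ge c\Delta_0/\ell^2$, by $\mathrm H(U,J)$ and monotonicity. Expand

$$\frac1{\Delta\hat\Lambda}=\frac1{\Delta_0}-\frac{\Delta u}{\Delta_0^2}+O\Big(\frac{\ell^2(\Delta u)^2}{\Delta_0^3}\Big).$$

First integrate the last two terms against $W$. The linear term gives $-\int_Ib_\rho u$ with error $\prec\varepsilon^{\gamma/2}U^2$, by Lemmas 5.2 and 5.3. The quadratic term is $\prec U^3/\rho$.

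It remains to replace $W$ by $\mathbb W_n$. Cut $\mathcal I$ into equal blocks $B$ of length between $U/2$ and $U$. For dyadic $z\ge\rho/2$, consider the $O(z/U)$ blocks at distance of order $z$ from $I$. On these blocks,

$$\sum_B\|u\|_B\prec z,\qquad\sup|u|\prec z .$$

For $z\le c\ell^{-2}$ this holds because $\|u\|_B\le CU$. For larger $z$ it follows from $\|u\|_1\le CU$ and $\|u\|_{\mathcal I}\prec1$. Also $\|u\|_I\le CU$.

By (5.4), the measure $1_{[\Delta_0>\rho]}\Delta_0^{-j}(\mathbb W_n-W)$ gives mass $\prec Uz^{1/2-j}n^{-1/2}$ to rectangles with one side in $I$ and the other in $B$. Apply (5.2) with $j=2$ to the linear term and $j=3$ to the quadratic term. Summing over $z$ gives an error $\prec U(n\rho)^{-1/2}\le\varepsilon U^2$. Cells with an anchor add $\prec U(U/n)^{1/2}$. ∎

### 5.4. Reduction to a one-dimensional minimization

Let $\hat a(x)=\min\{y:\hat\Lambda(y)\ge x\}$. It obeys the usual switching relation: $\hat a(x)\le y$ if and only if $\hat\Lambda(y)\ge x$. Define $S$ by $S(t_0)=0$ and

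$$S(y')-S(y)=S_\rho([y,y'))+\beta1_{[y\le t_0<y']},\qquad y<y'.$$

**Lemma 5.5.** *Assume $\mathrm H(U_0,J)$ and put $\rho=U_0/\varepsilon^2$. Let $y_0\in(J^-)^-$ and $b=b_\rho(y_0)$. Let $\eta/\ell\le U\le U_0$, with $\rho/U$ at most a fixed power of $\ell$. Suppose that $|u|\le U$ on $[y_0-2\rho,y_0+2\rho]$, and that (5.4) holds with factor $\Gamma$ for functions supported in the square of that interval. Put $I^*=[y_0-3U,y_0+3U]$ and*

$$\Phi(y)=\int1_{[L<y\le R,\ \Delta_0\le4U]}\frac{d\mathbb W_n}{\Delta\hat\Lambda},\qquad\mathcal E=bU^2\frac{\log\ell}\ell+\frac{\Gamma^2}{nU}+\ell^{C_1}\varepsilon^{\gamma/2}U_0^2,$$

*where $C_1$ is a suitable constant independent of $A_0,A_1$. Then, for $|x-y_0|\le U$ and $y\in I^*$,*

$$\tfrac b2\{\hat a(x)-x\}^2+S(\hat a(x))\le\tfrac b2(y-x)^2+S(y)+\Phi(\hat a(x))+C\mathcal E .\tag{5.13}$$

*Moreover, there is $c_*>0$ such that*

$$\mathcal E+\sup_{y,y'\in I^*}|S(y)-S(y')|\le c_*bU^2\quad\Longrightarrow\quad|u(y_0)|\le U/2 .\tag{5.14}$$

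**Proof.** The point $\hat a=\hat a(x)$ is a jump of $\hat\Lambda$ within $U$ of $x$. So $D(\hat a)-D(y)\ge0$. We split this difference according to cell length.

The cells with $\Delta_0>\rho$, together with the term in $\beta$, contribute

$$S(y)-S(\hat a)-b\int_{\hat a}^yu+O(\mathcal E),$$

by Lemma 5.4 and (5.1).

For the relevant cells with $4U<\Delta_0\le\rho$, we have $|1/\Delta\hat\Lambda-1/\Delta_0|\le4U/\Delta_0^2$ and $q\le Cb/\ell$. By (5.4), their contribution is in absolute value at most

$$C\Big\{\frac{bU^2\log\ell}\ell+\Gamma\Big(\frac{bU\log\ell}{n\ell}\Big)^{1/2}+\frac\Gamma{nU}\Big\}+\ell^C\rho n^{-1/2}\le C\mathcal E .$$

The last term on the left accounts for $\mathbb Q_n-Q$.

The cells with $\Delta_0\le4U$ contribute $\Phi(\hat a)-\Phi(y)+O(bU^2/\ell)$, and $\Phi(y)\ge0$.

Finally, the switching relation gives $\int_{\hat a}^yu\ge\int_{\hat a}^y(x-r)\,dr$, whichever of $\hat a$ and $y$ is larger. This proves (5.13).

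The levels $x$ with $L<\hat a(x)\le R$ form an interval of length $\Delta\hat\Lambda$. Hence

$$\int_{|x-y_0|\le U}\Phi(\hat a(x))\,dx\le\mathbb W_n([y_0-7U,y_0+7U]^2)\le C(bU^3/\ell+\Gamma^2/n)\le CU\mathcal E .$$

Each subinterval of levels of length $U/8$ therefore contains an $x$ with $\Phi(\hat a(x))\le C\mathcal E$. For that $x$, take $y=x$ in (5.13). Under the hypothesis of (5.14) with $c_*$ small, we get $|\hat a(x)-x|\le U/8$.

Choose such an $x$ in $[y_0+U/4,y_0+3U/8]$. Then $\hat a(x)>y_0$, so $u(y_0)\le3U/8$. The mirror-image interval gives $u(y_0)\ge-3U/8$. ∎

We now choose the constants. Put $U_*=\eta\ell^{A_0}$. Lemma 5.2 and monotonicity give $\sup_{J_*}|u|\prec\eta^{2/3}$, so $\mathrm H(n^{-1/5},J_*)$ holds. Take $A_0$ large, and then $A_1$ so large that

$$\ell^{C_1}\varepsilon^{\gamma/2}U_*^2\le\eta^2/\ell .$$

By (5.12), the hypothesis of (5.14) holds with $\Gamma=\ell^4$ whenever $U=U_0\ge U_*$. We can thus halve the bound on $|u|$ repeatedly, losing $2\ell^{-2}$ at each end of $J$ per step. Fewer than $\ell$ steps are needed to reach $U_*$. Consequently,

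$$\mathrm H(U_*,J)\text{ holds for a fixed neighborhood }J\text{ of }t_0 .\tag{5.15}$$

### 5.5. The limit

From here on, let

$$\rho=U_*/\varepsilon^2,\quad b=b_\rho(t_0),\quad h=\{\kappa/(nb)\}^{1/3},\quad J_0=[t_0-\ell\rho,t_0+\ell\rho].$$

Then $b\to b(t_0)$ in Case I, and $b\sim\frac23q(t_0,t_0)\ell$ in Case II. In both cases $bh^2\ge c\eta^2$.

For $t_0+hz\in J_0$, define $\mathbb B_n$ by $\mathbb B_n(0)=0$ and

$$\mathbb B_n(z')-\mathbb B_n(z)=S_\rho([t_0+hz,t_0+hz'))/(bh^2),\qquad z<z'.$$

**Lemma 5.6.** *We have $\mathbb B_n\to_d\mathbb B$ uniformly on compact sets, and $\sup_z|\mathbb B_n(z)|/(1+|z|)=O_p(1)$. With probability tending to one, for all $z,z'$,*

$$|\mathbb B_n(z)-\mathbb B_n(z')|\le\ell^{1/20}(1+|z-z'|)^{1/2}.$$

**Proof.** For an interval $I\subset J_0$, at most one cell of a subject enters $I$ and at most one leaves it. Thus $S_\rho(I)=\mathbb P_n\zeta_I$, where $\zeta_I=e_{\rm in}-e_{\rm out}$. A term is zero if its cell is absent or has length at most $\rho$. We have $E\zeta_I=0$ and, by B, $E\zeta_I^2\le Cb|I|$. We claim that

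$$E\zeta_I^2=\{\kappa+o(1)\}b|I|\qquad\text{for }|I|\le\rho .\tag{5.16}$$

In Case II, condition B bounds the covariance of $e_{\rm in}$ and $e_{\rm out}$ given the visits. Hence

$$E\zeta_I^2=\int_{\Delta_0>\rho}(\Delta1_I)^2\frac{\operatorname{Var}\Delta N}{\Delta_0^2}\,dQ+O(|I|).$$

Cells longer than any fixed constant contribute $O(|I|)$, while $b\to\infty$. So (5.16) follows from the definition of $\kappa$.

In Case I, $\zeta_I^2$ equals $\sum_j1_{[T_j\in I]}(e_j-e_{j+1})^2$ unless a cell of length at most $\rho$ has an end in $I$. Since $q(y,r)\le C|r-y|^\gamma$ near $t_0$, that event has probability $O(|I|\rho^{1+\gamma})$. Given the visits, $Ee_j^2\le C/\Delta_0$. So both the short and the long cells contribute $O(|I|\rho^\gamma)$ on that event. This proves (5.16).

Truncate as in Lemma 5.1(a) and recenter. The resulting changes in means and variances are smaller than any power of $1/n$. The summands of $\mathbb B_n$ are then $O\{\ell^2/(n\rho bh^2)\}=o(1)$. Hence (5.16), polarization and Lindeberg's theorem give convergence of the finite-dimensional distributions.

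For every $p\ge2$, Rosenthal's inequality gives

$$E|\mathbb B_n(z)-\mathbb B_n(z')|^p\le C_p|z-z'|^{p/2}\qquad\text{when }|z-z'|\ge\ell^{-A_0}.$$

By (5.12), increments over shorter distances are uniformly $o(1)$ when $A_0$ is large. Kolmogorov's chaining bound on the grid of mesh $\ell^{-A_0}$ now gives tightness. It also bounds the expected grid maximum of $|\mathbb B_n|$ on $[-2^j,2^j]$ by $C2^{j/2}$, which proves the second assertion. The grid has only a power of $\ell$ points, so a union bound with large $p$ proves the third. ∎

**Proof of Theorem 3.1.** Fix $\alpha\in\mathbb R$, take $\beta=\alpha bh^2$, and write $\xi_n(\alpha)=u(t_0)/h$.

Starting from (5.15), apply Lemma 5.5 inside $J_0$, with $U_0=U_*$ and $\Gamma=\ell^{1/20}$ from Lemma 5.1(b). By Lemma 5.6, the hypothesis of (5.14) holds as long as $U\ge h\ell^{1/8}$. Each halving of $U$ loses $2\rho$ at the ends of the interval, and $O(\log\ell)$ halvings suffice. So, with probability tending to one,

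$$|u|\le h\ell^{1/8}\quad\text{on }[t_0-2\rho,t_0+2\rho].$$

Now use (5.13) with $y_0=t_0$ and $U=h\ell^{1/8}$. Here

$$\mathcal E/(bh^2)\le C(\ell^{-3/4}\log\ell+\ell^{1/10-1/8}+\ell^{-1})\to0 .$$

The expected total count in cells lying within $7U$ of $t_0$ is at most $CnbU^3/\ell=O(\ell^{-5/8})$. Counts are integers, so $\Phi=0$ on $I^*$ with probability tending to one.

It follows that, for fixed $\xi$, the point $\{\hat a(t_0+h\xi)-t_0\}/h$ minimizes

$$\mathbb B_n(z)+z^2/2-\xi z+\alpha1_{[z>0]}$$

over $|z|\le3\ell^{1/8}$, up to an error $o(1)$ in the value.

Define

$$M(\xi)=\inf_{z\le0}\{\mathbb B(z)+z^2/2-\xi z\}-\inf_{z>0}\{\mathbb B(z)+z^2/2-\xi z\},$$

and define $M_n$ in the same way from $\mathbb B_n$ on $|z|\le3\ell^{1/8}$. By the switching relation, with probability tending to one,

$$\xi_n(\alpha)\ge\xi\ \Rightarrow\ M_n(\xi)\le\alpha+o(1),\qquad\xi_n(\alpha)<\xi\ \Rightarrow\ M_n(\xi)\ge\alpha-o(1).$$

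By Lemma 5.6, the finite-dimensional distributions of $M_n$ converge to those of $M$.

Let $z_-(\xi)<0<z_+(\xi)$ be the two one-sided minimizers. The function $M$ is locally Lipschitz, with $M'=z_+-z_->0$ almost everywhere and $M(\pm\infty)=\pm\infty$. For a given $\alpha$, $P\{M(\xi)=\alpha\}=0$ for all but countably many $\xi$. Therefore

$$\xi_n(\alpha)\to_dM^{-1}(\alpha),\quad\text{jointly with }\mathbb B_n\text{ and for finitely many }\alpha .\tag{5.17}$$

The event $M^{-1}(0)\ge\xi$ says that $\mathbb B(z)+(z-\xi)^2/2$ has its minimum at some $z\le0$. By stationarity of increments and Brownian scaling, this minimizer has the law of $\xi+4^{1/3}\mathbb Z$. Since $\mathbb Z$ is symmetric, $M^{-1}(0)=_d4^{1/3}\mathbb Z$. Substituting for $h$ and undoing the time change proves the theorem. ∎

**Proof of Theorem 3.2.** The function $\pi_n(\xi)=\mathrm{LR}_n(t_0+h\xi)/(2\kappa)$ is convex and vanishes at $\xi_n(0)$. Since $nbh^3=\kappa$, the point $\xi_n(\alpha)$ minimizes $\pi_n(\xi)-\alpha\xi$. Thus the nondecreasing derivative $\pi_n'$ crosses the level $\alpha$ at $\xi_n(\alpha)$.

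Take a finite grid of values of $\alpha$ containing zero. Whenever the extreme points $\xi_n(\alpha)$ enclose zero, $\pi_n(0)=\int_{\xi_n(0)}^0\pi_n'$ lies between the corresponding lower and upper Riemann sums. These sums are continuous functions of the $\xi_n(\alpha)$. Apply (5.17), and then extend and refine the grid. With $\hat\xi=M^{-1}(0)$, we obtain

$$\mathrm{LR}_n(t_0)\to_d2\kappa\int_{\hat\xi}^0M(\xi)\,d\xi .$$

By Brownian scaling, the law of $\mathbb D$ is unchanged if $z^2$ is replaced by $z^2/2$ in its definition. Make this replacement, and define $\mathbb G^\xi$ like $\mathbb G^0$ but with truncation at $\xi$. Then $\mathbb G^\xi=\xi$ on $(z_-(\xi),z_+(\xi))$, and the truncation is inactive elsewhere. Also $\mathbb G^{\hat\xi}=\mathbb G$, because a single line of slope $\hat\xi$ supports the process on both half-lines. Hence

$$\mathbb D=\int_0^{\hat\xi}2\xi M'(\xi)\,d\xi=2\int_{\hat\xi}^0M(\xi)\,d\xi .\qquad∎$$

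**Proof of Theorem 4.1.** Condition B holds. Given the visits, let $p_j$ be the probability of the $j$th cell. If there is a $(j+1)$st cell, then $E(e_j-e_{j+1})^2=1/p_j+1/p_{j+1}$. Otherwise this expectation is $1/p_j-1$.

Without a closing visit we therefore have $\sigma^2=b-q_1$. With a closing visit, both $\sigma^2$ and the coefficient (3.1) equal $a$. Under the hypothesis of (i), these functions are continuous at $t_0$.

At $t_0$ we have $b\ge g/F\ge q_1/F$, and the first inequality is strict if $\int q(s,t_0)\,ds>0$. In particular $\sigma^2(t_0)>0$ and $w\in[0,F]$. Theorem 3.1 now gives the limit of $\hat F_n$ and the efficiency $b^2/\{a(b-q_1)\}$, which is the left side of (4.1). The lower bound follows from $w(F-w)\le F^2/4$. This proves (i).

For (ii), $\kappa=1$ with or without the closing visit. Adding that visit changes $b_\rho$ by $O(1)$, and adds to $\zeta_I$ a term of variance $O(|I|)$. Since $b_\rho\to\infty$, the two processes $\mathbb B_n$ converge jointly to the same Brownian motion. Now apply (5.17) to both estimators.

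For (iii), use the closing visit, so that $\kappa=1$ in both cases. By (2.3), $\hat\Lambda=c_nF^\beta$, where $F^\beta$ is a distribution function and $c_n=1+O(\beta)$. The function $F^\beta$ maximizes the normalized interval censoring log-likelihood plus $c_n\beta F(t_0)$. The corresponding convex function $\pi_n$ thus has subgradient $c_n\alpha=\alpha+o(1)$ at the point $\xi_n(\alpha)+O(\beta/h)=\xi_n(\alpha)+o(1)$. The proof of Theorem 3.2 then applies. ∎
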